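# Do unlabeled data still help when the noise is not Gaussian? Three sharp signal-to-noise thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ţifrea, Yüce, Sanyal and Yang showed that, for a symmetric mixture of two Gaussians, semi-supervised learning (SSL) has the same minimax rate as the better of supervised learning (SL) and unsupervised learning (UL). How much of this is due to Gaussianity? We keep their model $X=Y\theta+Z$ with $\|\theta\|=s$, but assume only that the noise is centered with covariance at most $I_d$. Given order $d$ labels, up to a logarithm, we prove matching upper and lower bounds for estimating $\theta$ at every $s$ other than $1$, $1/\sqrt2$ and $1/\sqrt3$. The rate changes at each of these values. Above $1$, switching between SL and UL remains optimal. Below $1$, the contribution of the $n_u$ unlabeled samples slows from $(d/n_u)^{1/2}$ to $(d/n_u)^{1/4}$, and below $1/\sqrt2$ to $(d/n_u)^{1/6}$. In these two ranges SSL beats both SL and UL, by a factor of up to $\sqrt d$. Below $1/\sqrt3$, unlabeled data no longer improve the supervised rate.

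## 1 Introduction

Semi-supervised learning aims to obtain more from a labeled and an unlabeled sample together than either provides alone. Ţifrea et al. [13] tested this aim on the mixture of $\mathcal N(\theta,I_d)$ and $\mathcal N(-\theta,I_d)$. With $n_l$ labeled samples, $n_u$ unlabeled samples and signal-to-noise ratio (SNR) $s=\|\theta\|\le1$, they found the minimax estimation rate
$$\min\Big\{s,\sqrt{\tfrac{d}{n_l+s^2n_u}}\Big\},\tag{1}$$
up to logarithms and under conditions on the sample sizes.

This rate says two things. At any fixed SNR, an unlabeled sample is worth a fixed fraction of a labeled one. Also, no algorithm has a better rate than one that switches between SL and UL.

The supervised rate $\sqrt{d/n_l}$ uses only the first two moments of the noise. The analysis of the unlabeled sample uses its whole distribution. This leads to the following question.

> *How far does the Gaussian picture extend when we know only a bound on the covariance of the noise?*

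Sections 2 and 3 answer it with matching bounds. Both conclusions survive when $s>1$. When $1/\sqrt3<s<1$, both fail: unlabeled samples are polynomially less valuable, yet combining them with labels is far better than switching. When $s<1/\sqrt3$, we construct $8^{d-1}$ separated hypotheses with identical marginals, and the term $s^2n_u$ disappears from the rate. Section 4 gives the optimal estimator. Complete proofs are in the appendices.

## 2 Problem setting and background

### 2.1 Symmetric mixtures with unknown noise

**Data distribution.** Let $d\ge2$, $s>0$ and $\mathbb S=\{\theta\in\mathbb R^d:\|\theta\|=s\}$. The family $\mathcal P_s$ consists of the laws of $(X,Y)$ with
$$X=Y\theta+Z,\qquad \theta\in\mathbb S,\qquad \mathbb EZ=0,\qquad \mathbb EZZ^\top\preceq I_d,$$
where $Y$ is uniform on $\{\pm1\}$ and independent of $Z$. As in [13], $s$ is known. The law of $Z$ is not. The learner receives $n_l$ copies of $(X,Y)$ and $n_u$ copies of $X$, all independent. We write $n_u=\infty$ when the marginal $P_X$ is given exactly.

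**Evaluation metric.** We study the minimax estimation error
$$R_{\rm SSL}=\inf_{\hat\theta}\sup_{P\in\mathcal P_s}\mathbb E\|\hat\theta-\theta\|.$$

**Notation.** The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and depend only on $s$. The characteristic function of $W$ is $\varphi_W$.

### 2.2 Minimax rates of supervised and unsupervised learning

Let $R_{\rm SL}$ be the minimax error with labeled data only. Let $R_{\rm UL}$ be the minimax error with unlabeled data only, under the loss $\min_\pm\|\hat\theta\mp\theta\|$. A *UL+* algorithm [13] computes $\pm\hat\theta$ from the unlabeled data and uses the labels to choose the sign. Its worst-case error is at least $R_{\rm UL}$.

**Proposition 1 (Baselines).**

1. For every $s$, $R_{\rm SL}\asymp\min\{1,\sqrt{d/n_l}\}$.
2. If $s>1$, then $R_{\rm UL}\asymp\min\{1,\sqrt{d/n_u}\}$, and some UL+ estimator has mean squared error $\lesssim d/n_u+e^{-cn_l}$.
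3. If $s\le1$, then $R_{\rm UL}\asymp1$, even when $n_u=\infty$.

For the last claim, let $X$ be uniform on $\{\pm s\}^d$. The sign of any coordinate could be the label, so this marginal is compatible with each of $se_1,\dots,se_d$. The other claims are proved in Appendices B and C.1.

### 2.3 Overview of prior bounds

**Upper bounds.** The rate (1) builds on the Gaussian UL rate of Wu and Zhou [15]. Work on two-component location mixtures with an unknown component law [2, 3, 8] is univariate, and obtains identifiability from symmetric noise and *unequal* weights. It excludes the balanced case considered here, where identifiability fails [8, Theorem 2]. We know of no earlier semi-supervised rates for $\mathcal P_s$.

**Lower bounds.** Gaussian lower bounds apply to $\mathcal P_s$, but at fixed $s$ they give only $\sqrt{d/(n_l+n_u)}$. Non-identifiability does not settle the matter either. It rules out UL for every $s\le1$, whereas we show that unlabeled data improve the rate all the way down to $s=1/\sqrt3$.

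## 3 Minimax rates for SSL

### 3.1 Minimax rate

**Theorem 2 (SSL minimax rate under unknown noise).** Let $d\ge2$, $n_l\ge1$ and $1\le n_u\le\infty$.

**(a)** If $s>1$ and $n_l\ge C\log n_u$, then
$$R_{\rm SSL}\asymp\min\Big\{1,\sqrt{\frac d{n_l+n_u}}\Big\}.$$

**(b)** If $m\in\{2,3\}$, $\frac1m<s^2<\frac1{m-1}$ and $n_l\ge Cd$, then
$$R_{\rm SSL}\asymp\min\Big\{\sqrt{\frac d{n_l}},\ \frac1{\sqrt{n_l}}+\Big(\frac d{n_u}\Big)^{\frac1{2m}}\Big\}.$$

**(c)** If $s^2<\frac13$ and $n_l\ge d\min\{d,\log(e+n_u/d)\}$, then
$$R_{\rm SSL}\asymp\sqrt{\frac d{n_l}}.$$
In particular, for $n_l\ge d^2$ this holds even if $P_X$ is known.

**Proof sketch.** The identity
$$\varphi_X(t)=\cos\langle t,\theta\rangle\,\varphi_Z(t)\tag{2}$$
shows that $\varphi_X$ vanishes on a family of hyperplanes determined by $\theta$. The noise can obscure these zeros with zeros of its own. A sum of $j$ independent copies of $Y\theta$ raises their order to $j+1$, and costs variance $js^2$. Lemma 4 shows, in a stable form, that for $j\le3$ nothing is cheaper.

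We can estimate $\varphi_X$ to accuracy $\eta=\sqrt{d/n_u}$. When $m\le 3$ and $ms^2>1$, this leaves locally at most $m$ candidates, one of which is within order $\eta^{1/m}$ of $\theta$. Choosing among them with labels costs $n_l^{-1/2}$, whatever the dimension.

One might expect the exponents to continue with $1/8$, $1/10$, and so on. They do not, because a triple zero of $\varphi_Z$ can be widened to an interval of zeros at an arbitrarily small cost in variance (Lemma 7). For the lower bounds we move $\theta$ and adjust the noise to cancel the effect on $P_X$. A zero of order $m$ allows cancellation of all terms of order below $m$. An interval of zeros allows cancellation to every order.

**Discussion of the details of the theorem.** All our hard instances have symmetric noise. For finite $n_u$ the rates are also unchanged if we require $\mathbb EZZ^\top=I_d$ exactly. Indeed, noise with covariance $\Sigma\preceq I_d$ can be mixed with $\mathcal N(0,(I_d-(1-\gamma)\Sigma)/\gamma)$, with weight $\gamma$ on the latter. This changes the law of the data by at most $\gamma(n_l+n_u)$ in total variation, and we may let $\gamma\to0$.

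The upper bounds hold in root mean square. Hence, in each case of the theorem, $R_{\rm SSL}^2$ is the minimax rate of excess risk for unit-norm linear classifiers under the loss $-y\langle u,x\rangle$, since that excess risk equals $\|su-\theta\|^2/(2s)$. We make no claim about the 0–1 loss, whose Bayes rule depends on the unknown noise law.

### 3.2 Comparison of SSL with SL and UL across regimes

Following [13], we measure improvement by $h_l=R_{\rm SSL}/R_{\rm SL}$ and $h_u=R_{\rm SSL}/R_{\rm UL}$. Dividing the rates above gives the following.

**Corollary 3.** In the setting of Theorem 2(b),
$$h_l\asymp\min\Big\{1,\ \frac1{\sqrt d}+\sqrt{\frac{n_l}d}\Big(\frac d{n_u}\Big)^{\frac1{2m}}\Big\},\qquad h_u\asymp\sqrt{\frac d{n_l}}\;h_l.$$
Both ratios tend to zero if and only if $d\to\infty$ and $n_u/d=\omega\big((n_l/d)^m\big)$.

The table summarizes the regimes, under the conditions of Theorem 2 and with $n_l\ge d$.

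| SNR | Is UL consistent? | When does $h_l\to0$? | Can SSL beat both? |
|---|---|---|---|
| $s>1$ | yes | $n_u\gg n_l$ | no |
| $1/\sqrt2<s<1$ | no | $d\to\infty$ and $n_u\gg n_l^2/d$ | yes |
| $1/\sqrt3<s<1/\sqrt2$ | no | $d\to\infty$ and $n_u\gg n_l^3/d^2$ | yes |
| $s<1/\sqrt3$ | no | never | no |

For example, take $n_l=\lceil Cd\rceil$ and $n_u=d^{m+1}$ in either middle row. Then SL and UL+ both have error of constant order, while SSL has error of order $d^{-1/2}$.

With the same $n_l$, any $n_u=\omega(n_l)$ gives a simultaneous rate improvement. This addresses the closing question of [13] about small unlabeled samples. The condition cannot be weakened, since $R_{\rm SSL}\gtrsim\min\{1,\sqrt{d/(n_l+n_u)}\}$ always holds.

## 4 An estimator that improves on switching

Let $m\in\{1,2,3\}$ satisfy $ms^2>1$. Fix $a\in(m^{-1/2},s)$, and let $K$ be the integer from Lemma 4. For a candidate $\vartheta\in\mathbb S$, define the test frequencies
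$$\mathcal T(\vartheta)=\Big\{\frac{k\pi v}{2\langle v,\vartheta\rangle}:\ 1\le k\le K\text{ odd},\ \|v\|=1,\ \langle v,\vartheta\rangle\ge a\Big\}.$$
Let $\hat\varphi$ be the empirical characteristic function of the unlabeled sample, and put
$$D(\vartheta)=\max_{t\in\mathcal T(\vartheta)}|\varphi_X(t)|,\qquad \hat D(\vartheta)=\max_{t\in\mathcal T(\vartheta)}|\hat\varphi(t)|.$$
Both functions are continuous, because $\mathcal T(\vartheta)$ is compact and rotates with $\vartheta$. By (2), $D(\theta)=0$.

For $m=1$, minimizing $\hat D$ gives the optimal UL estimator. For $m\in\{2,3\}$, the function $D$ can have other zeros arbitrarily close to $\theta$. We therefore look for $m$ candidates that have small $\hat D$ and are spread apart. Let $r$ be the constant from Lemma 5, and let $\eta=\sqrt{d/n_u}$.

> **Algorithm 1.**
>
> 1. Apply the mean estimator of Lugosi and Mendelson [11] to the vectors $Y_iX_i$ from the first half of the labeled sample. Project the result onto $\mathbb S$ to get $\tilde\theta$. Set $\mathcal C=\{\vartheta\in\mathbb S:\|\vartheta-\tilde\theta\|\le r/2\}$.
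> 2. Choose $\vartheta_1,\dots,\vartheta_m\in\mathcal C$ maximizing
> $$\frac{\prod_{i<j}\|\vartheta_i-\vartheta_j\|}{\prod_j(\hat D(\vartheta_j)+\eta)}.$$
> 3. Let $\bar\theta$ be the mean of $Y_iX_i$ over the second half. Return the $\vartheta_j$ closest to $\bar\theta$.

## 5 Related work

**Benefits of SSL.** Göpfert et al. [6] study when unlabeled data improve on the SL rate. Lelarge and Miolane [10] compute the limiting Bayes risk of the Gaussian model in proportional dimension. The closest earlier separation from *both* baselines that we know is due to Azar and Nadler [1]. It concerns sparse Gaussian mixtures, compares polynomial-time algorithms, and relies on the low-degree conjecture. Corollary 3 is unconditional and information-theoretic.

**Sources of the techniques.** Locating a convolution factor from spectral zeros is classical in blind deconvolution [4]. The case $m=1$ of Lemma 4 is a version of the known fact that a characteristic function has no zero in $|t|<\pi/(2\sigma)$, where $\sigma^2$ is the variance (see [14]). Exchanging two two-point factors, as in Appendix C.1, is the non-identifiability example of Hunter, Wang and Hettmansperger [8]. Slow rates caused by collisions are familiar from finite mixtures [5, 7]. There the colliding objects are components, and their number is fixed by the model. Here they are zeros, and their number is determined by the SNR. Step 2 of Algorithm 1 selects weighted Fekete points, a notion from potential theory [12].

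## 6 Discussion and future work

Under a covariance bound alone, the Gaussian conclusions hold above SNR $1$ and change below it. There is a range of fixed SNR in which the two samples complement each other, and it ends at $1/\sqrt3$.

Several cases remain open. Theorem 2 does not cover the three critical values of $s$, or fewer labels than it states. In particular, we do not know whether $o(d)$ labels can suffice in part (b). Our upper-bound constants come from a compactness argument and are not explicit, and we do not give a polynomial-time implementation of Algorithm 1. Finally, part (c) uses noise with polynomial tails, so stronger moment assumptions may produce further thresholds.

## Appendix A. Zeros of characteristic functions under a variance bound

**Lemma 4.** Let $m\in\{1,2,3\}$ and $a>m^{-1/2}$. There are $K\in\mathbb N$ and $c_0>0$ with the following property. Let $W$ be real with $\mathbb EW^2\le1$, and let $\lambda_1,\dots,\lambda_m\in(0,1/a]$ be distinct with $|\lambda_i-\lambda_j|\le c_0$. Then for some $j$ and some odd $k\in[1,K]$,
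$$|\varphi_W(k\pi\lambda_j/2)|\ge c_0\prod_{i\ne j}|\lambda_i-\lambda_j|.$$

*Proof.* Suppose not. For each $n$, take a counterexample $W_n,(\lambda_{n,j})_j$ with $K=n$ and $c_0=1/n$. Along a subsequence, $W_n$ converges in law to some $W$, and all $\lambda_{n,j}$ converge to one number $\lambda$. Put $U=\lambda W$, so that $\mathbb EU^2\le\lambda^2<m$. We will show that $\lambda^2\ge m$.

*Step 1: limiting relations.* Let $\mathcal H$ be the space of real-valued finite linear combinations of the functions $e^{ik\pi x/2}$ with $k$ odd. For $\chi\in\mathcal H$, the function $F_n(\ell)=\mathbb E\chi(\ell W_n)$ is $C^2$ and satisfies
$$F_n(\lambda_{n,j})=o\Big(\prod_{i\ne j}|\lambda_{n,i}-\lambda_{n,j}|\Big).$$
Hence, for $0\le p<m$, its divided difference on the first $p+1$ nodes tends to zero. By the mean value theorem for divided differences, $F_n^{(p)}(\ell_n)\to0$ for some $\ell_n\to\lambda$.

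Differentiation maps $\mathcal H$ onto itself. So for every $\chi\in\mathcal H$ and $p<m$, there are $\ell_n\to\lambda$ such that $U_n=\ell_nW_n$ satisfies $\mathbb E[U_n^p\chi(U_n)]\to0$. The variables $U_n$ converge in law to $U$ and are bounded in $L^2$. Therefore
$$\mathbb E\chi(U)=0,\qquad\text{and, if }m\ge2,\quad \mathbb E[U\chi(U)]=0.\tag{3}$$
For $p=2$ we lack uniform integrability. However, if $m=3$ and $|\chi|\le1$, Fatou's lemma gives
$$\mathbb E[U^2(1+\chi(U))]\le\liminf_n\mathbb E[U_n^2(1+\chi(U_n))]\le\lambda^2.\tag{4}$$

Relations (3) and (4) extend to every Borel $\chi$ with $|\chi|\le1$ and $\chi(x+2)=-\chi(x)$. To see this, let $\mu$ be the image of $(1+U^2)\,d\mathbb P$ on $\mathbb R/4\mathbb Z$, plus its translate by $2$. Approximate $\chi$ in $L^1(\mu)$ by a continuous $\psi$ with $|\psi|\le1$. Replace $\psi$ by $(\psi(x)-\psi(x+2))/2$ and take Fejér means. These lie in $\mathcal H$, are bounded by $1$, and converge uniformly.

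*Step 2: two interlaced lattices.* Write $U=V+2N$ with $V\in[0,2)$ and $N\in\mathbb Z$, and set $\sigma=(-1)^N$. We may take $\chi(U)=\sigma\psi(V)$ for any Borel $\psi$ with $|\psi|\le1$. By (3), the two values of $\sigma$ are equally likely given $V$. They place $U$ on the lattices $V+4\mathbb Z$ and $V+2+4\mathbb Z$, respectively. Thus
$$\mathbb E[U^2\mid V]\ge\tfrac12\big(V^2+(2-V)^2\big)\ge1,$$
which settles $m=1$.

If $m\ge2$, then (3) also shows that, given $V$, the two conditional laws have the same mean. Let $b$ and $2-b$ be the distances from this mean to the two lattices, where $b\in[0,2]$. A law on a lattice of spacing $4$, whose mean is at distance $b$ from the lattice, has variance at least $b(4-b)$. The two conditional second moments are therefore at least
$$b(4-b)\qquad\text{and}\qquad4-b^2.$$
These numbers have average $2+b(2-b)\ge2$, which settles $m=2$.

The larger of the two numbers is at least $3$. For $m=3$, let $\psi(V)$ be the value of $\sigma$ with the larger conditional second moment. Then (4) gives
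$$\lambda^2\ge\mathbb E\max_{\pm}\mathbb E[U^2\mid V,\sigma=\pm1]\ge3.\qquad\blacksquare$$

**Lemma 5.** Use the notation of Section 4. There are $c,r>0$ such that the following hold for every $P\in\mathcal P_s$.

1. If $m=1$, then $D(\vartheta)\ge c\min_\pm\|\vartheta\mp\theta\|$ for all $\vartheta\in\mathbb S$.
2. If $m\in\{2,3\}$ and $\vartheta_1,\dots,\vartheta_m\in\mathbb S$ are distinct and within distance $r$ of $\theta$, then for some $j$,
$$D(\vartheta_j)\ge c\,\|\vartheta_j-\theta\|\prod_{i\ne j}\|\vartheta_j-\vartheta_i\|.$$

*Proof.* (1) Write $\theta=\alpha\vartheta+\beta w$, with $w\perp\vartheta$, $\|w\|=s$, $\beta\ge0$ and $\alpha^2+\beta^2=1$. Then $\min_\pm\|\vartheta\mp\theta\|\le\sqrt2s\beta$.

Let $v$ be the unit vector along $\vartheta+xw$. For $x$ in an interval $[0,x_0]\subset[0,1]$ depending only on $s$, we have $\langle v,\vartheta\rangle\ge a$. Also $\langle v,\theta\rangle/\langle v,\vartheta\rangle=\alpha+\beta x$. The functions $y\mapsto\cos(k\pi y/2)$, for odd $k\le K$, have finitely many zeros in $[-3,3]$, all simple. We can therefore choose $x$ so that
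$$|\cos(k\pi(\alpha+\beta x)/2)|\ge c\beta\quad\text{for all these }k.$$
Apply Lemma 4 to $W=\langle v,Z\rangle$ and $\lambda_1=1/\langle v,\vartheta\rangle$. By (2), $D(\vartheta)\ge cc_0\beta$.

(2) Take $r=\min\{(s-a)/2,\ a/K,\ c_0a^2/2\}$ and put $\vartheta_0=\theta$. There is a unit vector $v$ with
$$\langle v,\theta\rangle\ge\frac{a+s}2,\qquad|\langle v,\vartheta_i-\vartheta_j\rangle|\ge c\|\vartheta_i-\vartheta_j\|\quad(0\le i<j\le m).$$
Indeed, draw $v$ uniformly from the unit sphere of the span of these points, which has dimension at most four. The first condition holds with probability bounded below in terms of $s$. Each of the others fails with probability $O(c)$.

Set $b_j=\langle v,\vartheta_j\rangle\in[a,s]$. Apply Lemma 4 to $W=\langle v,Z\rangle$ and $\lambda_j=1/b_j$, for $1\le j\le m$. It yields $j$ and $t=k\pi v/(2b_j)\in\mathcal T(\vartheta_j)$ with
$$|\varphi_Z(t)|\gtrsim\prod_{1\le i\le m,\ i\ne j}\|\vartheta_i-\vartheta_j\|.$$
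Since $k$ is odd and $k|b_0-b_j|/b_j\le Kr/a\le1$,
$$|\cos\langle t,\theta\rangle|=\Big|\sin\frac{k\pi(b_0-b_j)}{2b_j}\Big|\ge\frac{|b_0-b_j|}{s}\gtrsim\|\theta-\vartheta_j\|.$$
Multiply the two bounds and use (2). $\blacksquare$

## Appendix B. Proofs of the upper bounds

The vector $YX=\theta+YZ$ has mean $\theta$ and covariance at most $I_d$. So the supervised sample mean has mean squared error at most $d/n_l$. The estimator $0$ has error $s$. This gives the upper bounds in Proposition 1(1), Proposition 1(3) and Theorem 2(c).

For the other bounds we may assume $n_u<\infty$, since a learner who knows $P_X$ can draw any number of samples from it. Put $T=K\pi/(2a)$ and
$$\zeta=\sup_{\|t\|\le T}|\hat\varphi(t)-\varphi_X(t)|,$$
so that $|\hat D-D|\le\zeta$. Apply symmetrization and the contraction inequality [9, Theorem 4.12] to the $1$-Lipschitz functions $\sin$ and $\cos-1$. This gives $\mathbb E\zeta\lesssim T\sqrt{\mathbb E\|X\|^2/n_u}\lesssim\eta$. Changing one sample changes $\zeta$ by at most $2/n_u$. The bounded differences inequality then gives
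$$\mathbb E\zeta^4\lesssim\eta^4.\tag{5}$$

### B.1 Proposition 1(2) and Theorem 2(a)

Take $m=1$ and let $\hat\theta$ minimize $\hat D$ over $\mathbb S$. Then $D(\hat\theta)\le\hat D(\theta)+\zeta\le2\zeta$. By Lemma 5,
$$\Delta:=\min_\pm\|\hat\theta\mp\theta\|\lesssim\zeta,$$
which proves the UL bound.

Choose the sign by a majority vote over the signs of $Y_i\langle\hat\theta,X_i\rangle$. If $\Delta\le s-a$, then $|\langle\hat\theta/s,\theta\rangle|\ge a>1$. By Cantelli's inequality, each vote is then wrong with conditional probability at most $1/(1+a^2)<1/2$. So the majority is wrong with probability at most $e^{-cn_l}$. If $\Delta>s-a$, either sign has error at most $2s\lesssim\Delta$.

The mean squared error is thus $\lesssim d/n_u+e^{-cn_l}$. This is $\lesssim d/n_u$ when $n_l\ge C\log n_u$. Switching between this estimator, the supervised mean and $0$ proves the upper bound in Theorem 2(a).

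### B.2 Theorem 2(b)

We use the following result [11, Theorem 1]. For each $\gamma\in(0,1)$ there is an estimator of the mean of $N$ i.i.d. vectors with covariance at most $I_d$ whose error is at most $C(\sqrt{d/N}+\sqrt{\log(2/\gamma)/N})$ with probability at least $1-\gamma$.

In Step 1, take $\gamma=2e^{-cn_l}$ with $c$ small. Projection onto $\mathbb S$ at most doubles the error. Since $n_l\ge Cd$, we obtain $\mathbb P(\theta\notin\mathcal C)\le2e^{-cn_l}$.

Suppose $\theta\in\mathcal C$. The maximizers in Step 2 are distinct and within distance $r$ of $\theta$. Let $j$ be the index from Lemma 5(2). Replacing $\vartheta_j$ by $\theta$ cannot increase the objective, and $\hat D(\theta)\le\zeta$. Hence
$$(\hat D(\vartheta_j)+\eta)\prod_{i\ne j}\|\theta-\vartheta_i\|\le(\zeta+\eta)\prod_{i\ne j}\|\vartheta_j-\vartheta_i\|.$$
Multiply both sides by $\|\theta-\vartheta_j\|$. By Lemma 5, the right side is then at most
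$$C(\zeta+\eta)D(\vartheta_j)\le C(\zeta+\eta)(1+\zeta/\eta)(\hat D(\vartheta_j)+\eta).$$
Consequently
$$\min_i\|\theta-\vartheta_i\|^m\le\prod_i\|\theta-\vartheta_i\|\le C\eta(1+\zeta/\eta)^2.\tag{6}$$

Let $\vartheta_*$ be the candidate closest to $\theta$, and let $\Pi$ be the projection onto the span of the candidates. The output $\hat\theta$ of Step 3 satisfies $\|\hat\theta-\vartheta_*\|^2\le2\langle\bar\theta-\vartheta_*,\hat\theta-\vartheta_*\rangle$. It follows that
$$\|\hat\theta-\theta\|\le3\|\vartheta_*-\theta\|+2\|\Pi(\bar\theta-\theta)\|.$$
The projection has rank at most three and is independent of $\bar\theta$. So the last term has second moment $\lesssim1/n_l$. When $\theta\notin\mathcal C$, the error is at most $2s$. With (5) and (6), we get
$$\mathbb E\|\hat\theta-\theta\|^2\lesssim(d/n_u)^{1/m}+1/n_l.$$
Using the supervised mean when its bound is smaller completes the proof. $\blacksquare$

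## Appendix C. Proofs of the lower bounds

Throughout this appendix, $\theta_0=se_1$.

### C.1 Two basic bounds

**Lemma 6.** Let $0<\varepsilon\le s$. Suppose that each $\theta\in\mathbb S$ with $\|\theta-\theta_0\|\le\varepsilon$ is the parameter of some $P^\theta\in\mathcal P_s$ with
$$n_l\,\mathrm{KL}(P^\theta\|P^{\theta_0})+n_u\,\mathrm{KL}(P_X^\theta\|P_X^{\theta_0})\le(d-1)\log2,$$
where $\infty\cdot0=0$. Then $R_{\rm SSL}\ge\varepsilon/96$.

*Proof.* By a volume comparison, the ball of radius $\varepsilon/2$ in $e_1^\perp$ contains $8^{d-1}$ points $u$ at mutual distance at least $\varepsilon/16$. Map them to $\sqrt{s^2-\|u\|^2}\,e_1+u\in\mathbb S$. The images are within $\varepsilon$ of $\theta_0$. By Fano's inequality, any test among them has average error probability at least $1-d/(3(d-1))\ge1/3$. So every estimator errs by at least $\varepsilon/32$ with probability at least $1/3$ under one of these laws. $\blacksquare$

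With standard Gaussian noise, both divergences are at most $\varepsilon^2/2$. Hence, for every $s$,
$$R_{\rm SSL}\gtrsim\min\{1,\sqrt{d/(n_l+n_u)}\}.$$
This proves the lower bound in Theorem 2(a). Taking $n_u=0$ or $n_l=0$ proves those in Proposition 1(1) and 1(2). The sign ambiguity does not matter, because the packing points have positive inner products.

Next let $s<1$ and $\theta_\pm=\sqrt{s^2-\varepsilon^2}\,e_1\pm\varepsilon e_2$. Pair the parameter $\theta_\pm$ with the noise $Y'\theta_\mp+\sqrt{1-s^2}\,G$, where $Y'$ is a uniform sign and $G$ is standard Gaussian, both independent of everything else. The two laws belong to $\mathcal P_s$ and have the same marginal. Conditioning on $(Y,Y')$ bounds their divergence by $4\varepsilon^2/(1-s^2)$. Le Cam's two-point method with $\varepsilon=c/\sqrt{n_l}$ gives
$$R_{\rm SSL}\gtrsim n_l^{-1/2}\qquad\text{for all }n_u\le\infty.\tag{7}$$

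### C.2 Lattice laws that can be deconvolved repeatedly

Put $M_*=m$ in case (b) and $M_*=\infty$ in case (c). For sequences on $\mathbb Z$, let $(\mathsf Bq)_k=(q_{k-1}+q_{k+1})/2$. Let $w_k=(1+|k|)^{-7/2}$. This sequence has a finite second moment and satisfies $w_{k\pm1}\asymp w_k$ and $w*w\lesssim w$.

**Lemma 7.** There is an even probability sequence $q\asymp w$ with $s^2\operatorname{Var}(q)<1$, and there are even real sequences $q^{(j)}$ for $0\le j<M_*$, such that $q^{(0)}=q$ and
$$\mathsf Bq^{(j)}=q^{(j-1)},\qquad|q^{(j)}|\le C^jq\qquad(1\le j<M_*).$$

*Proof.* Let $p\asymp w$ be an even probability sequence with small variance, obtained by mixing the point mass at $0$ with the normalized $w$. In case (b), take $q^{(j)}=\mathsf B^{m-1-j}p$. Then $\operatorname{Var}(q)=m-1+\operatorname{Var}(p)<s^{-2}$ if $\operatorname{Var}(p)$ is small enough.

In case (c), fix $p$ with $3+\operatorname{Var}(p)<s^{-2}$. Write $\hat p(x)=\sum_kp_ke^{ikx}$, so that $\mathsf B$ corresponds to multiplication by $\cos x$. Let $\beta$ be a smooth even function equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $0<\kappa<1/4$, define
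$$\widehat{q^{(j)}}(x)=\hat p(x)\,(\cos x)^{3-j}\big(1-\beta(\kappa^{-1}\cos x)\big).\tag{8}$$
These sequences are real and even, and satisfy the recursion. Also $\sum_kq_k=1$.

We have $q=\mathsf B^3p-p*u$, where $\hat u(x)=\cos^3x\;\beta(\kappa^{-1}\cos x)$. On one period, $\hat u$ is supported on a set of measure $O(\kappa)$. It is $O(\kappa^3)$, and its fourth derivative is $O(\kappa^{-1})$. Hence, with constants independent of $\kappa$,
$$|u_k|\lesssim\min\{\kappa^4,|k|^{-4}\}\lesssim\kappa^{1/2}w_k,\qquad|p*u|\lesssim\kappa^{1/2}w.$$
Fix $\kappa$ small enough that $q\asymp w$ and $s^2\operatorname{Var}(q)<1$.

The factor multiplying $\hat p$ in (8) vanishes where $|\cos x|\le\kappa$. So its $C^4$ norm is at most $C^{j+1}$, and its Fourier coefficients are bounded by $C^{j+1}w_k$. Convolving with $p$ gives the bound on $q^{(j)}$. $\blacksquare$

### C.3 Moving the parameter while preserving the marginal

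Fix $\tau>0$ with $s^2\operatorname{Var}(q)+\tau^2<1$. Let $h$ be a positive even density on $\mathbb R^d$ with covariance $\tau^2I_d$, to be chosen below. We work with densities on $\mathbb Z\times\mathbb R^d$, and use $f_0=q\otimes h$ as the reference. From now on, $\|\cdot\|_p$ is the norm of $L^p(f_0)$.

Let $\mathsf S$ translate the integer coordinate by $1$, and let $\mathsf T_\delta$ translate the other coordinate by $\delta$. For $\theta=\theta_0+\delta$, define the commuting operators
$$\mathsf B=\tfrac12(\mathsf S+\mathsf S^{-1}),\qquad\mathsf B_\delta=\tfrac12(\mathsf S\mathsf T_\delta+\mathsf S^{-1}\mathsf T_{-\delta}),\qquad\mathsf A=\mathsf B-\mathsf B_\delta.$$

Given an even density $f$, draw $(N,G)\sim f$ and set $Z=N\theta_0+G$. Then
$$X=Y\theta+Z=(N+Y)\theta_0+(G+Y\delta).$$
So $X$ is a fixed function of the pair $(N+Y,G+Y\delta)$, whose density is $\mathsf B_\delta f$. Let $P^\theta$ be the law of $(X,Y)$, and let $P^{\theta_0}$ correspond to $\delta=0$ and $f=f_0$. By data processing, the bound $\mathrm{KL}\le\chi^2$, and $\mathsf Bf_0\asymp f_0$,
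$$\mathrm{KL}(P^\theta\|P^{\theta_0})\le\max_\pm\mathrm{KL}(\mathsf T_{\pm\delta}f\|f_0),\qquad\mathrm{KL}(P_X^\theta\|P_X^{\theta_0})\lesssim\Big\|\frac{\mathsf B_\delta f-\mathsf Bf_0}{f_0}\Big\|_2^2.\tag{9}$$

For an integer $1\le M\le M_*$, put
$$F=\sum_{j=0}^{M-1}\mathsf A^j(q^{(j)}\otimes h).\tag{10}$$
This function is even and has total mass one, but it may take negative values. By Lemma 7, the sum telescopes under $\mathsf B-\mathsf A$:
$$\mathsf B_\delta F=\mathsf Bf_0-\mathsf A^M(q^{(M-1)}\otimes h).\tag{11}$$
Expanding $\mathsf A^j$ binomially and using $q_{k\pm1}\asymp q_k$ gives, for $j\ge1$ and $l\in\{j-1,j\}$ with $l<M_*$,
$$|\mathsf A^j(q^{(l)}\otimes h)|\le C_1^jH_jf_0,\qquad H_j=2^{-j}\sum_{i=0}^j\binom ji\frac{|(1-\mathsf T_\delta)^i(1-\mathsf T_{-\delta})^{j-i}h|}{h}.\tag{12}$$
Thus $|F-f_0|\le Hf_0$, where $H=\sum_{1\le j<M}C_1^jH_j$ depends only on the $\mathbb R^d$ coordinate.

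### C.4 Finitely many unlabeled samples

**Lemma 8.** There is $c_1>0$ such that the following holds for every integer $1\le M\le M_*$ with $M\varepsilon^2\le c_1$. Each $\theta\in\mathbb S$ with $\|\theta-\theta_0\|\le\varepsilon$ is the parameter of some $P^\theta\in\mathcal P_s$ with
$$\mathrm{KL}(P^\theta\|P^{\theta_0})\le C\varepsilon^2,\qquad\mathrm{KL}(P_X^\theta\|P_X^{\theta_0})\le(CM\varepsilon^2)^M+Ce^{-c/\varepsilon^2}.$$

*Proof.* Take $h$ to be the density of $\mathcal N(0,\tau^2I_d)$, and assume $\delta\ne0$. Put $\rho=\|\delta\|/\tau$ and $\xi=\langle\delta,x\rangle/(\tau\|\delta\|)$. Under $h$, the variable $\xi$ is standard normal.

*Step 1: size of the corrections.* Each finite difference in (12) is, up to sign, an average over $|z|\le j$ of
$$\partial_z^jh(x-z\delta)=h(x)\,\rho^j\,\mathrm{He}_j(\xi-z\rho)\,e^{z\rho\xi-z^2\rho^2/2}.$$
The Hermite polynomial is $\mathrm{He}_j(y)=\mathbb E(y+i\xi')^j$ with $\xi'$ standard normal, so $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$. For $j\le M$ and small $c_1$ we have $j\rho^2\le1$. Therefore
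$$H_j\le\big(\rho\,(|\xi|+2\sqrt j)\,e^{\rho|\xi|}\big)^j,\qquad\|H_j\|_4\le(C\varepsilon\sqrt j)^j.\tag{13}$$
The second bound follows from the first by Cauchy–Schwarz, using $\|\xi\|_{8j}\le\sqrt{8j}$ and $\|e^{j\rho|\xi|}\|_8\le2e^{4j^2\rho^2}\le2e^{4j}$. Summing over $j$, for small enough $c_1$ and $c_2$ we obtain
$$\|H\|_4\le C\varepsilon,\qquad H\le1\ \text{ on }\{|\xi|\le c_2/\varepsilon\}.$$

*Step 2: removing the negative part.* The negative part of $F$ satisfies $F_-\le Hf_0\mathbf 1\{|\xi|>c_2/\varepsilon\}$. Hölder's inequality and the Gaussian tail bound give
$$\nu:=\int F_-\le\|F_-/f_0\|_3\le C\varepsilon e^{-c/\varepsilon^2}.$$
A change of variables and Hölder's inequality also give
$$\Big\|\frac{\mathsf T_{\pm\delta}F_-}{f_0}\Big\|_2^2\le\Big\|\frac{F_-}{f_0}\Big\|_3^2\,\Big\|\frac h{h(\cdot\pm\delta)}\Big\|_3\le Ce^{-c/\varepsilon^2}.\tag{14}$$

Define $f=(F+F_-)/(1+\nu)$. This is an even probability density with $f\le(1+H)f_0$. Since $H$ does not depend on $N$, every unit vector $v$ satisfies
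$$\mathbb E_f\langle v,Z\rangle^2\le s^2\operatorname{Var}(q)+\tau^2+C\|H\|_2.$$
The right side is at most $1$ when $c_1$ is small. Hence $P^\theta\in\mathcal P_s$.

*Step 3: the divergences.* Since $h$ is Gaussian and $\mathbb E_fG=0$,
$$\mathrm{KL}(\mathsf T_{\pm\delta}f\|f_0)=\mathrm{KL}(f\|f_0)+\rho^2/2\le(\|H\|_2+\nu)^2+\rho^2/2\le C\varepsilon^2.$$
By (11),
$$(1+\nu)(\mathsf B_\delta f-\mathsf Bf_0)=-\mathsf A^M(q^{(M-1)}\otimes h)+\mathsf B_\delta F_--\nu\mathsf Bf_0.$$
Bound the first term by (12) and (13), the second by (14), and the third by the bound on $\nu$. Then (9) proves the lemma. $\blacksquare$

**Lower bound in Theorem 2(b).** Take $M=m$, so that the marginal divergence is $O(\varepsilon^{2m})$. For finite $n_u$, Lemma 6 applies with
$$\varepsilon=c\min\{\sqrt{d/n_l},\ (d/n_u)^{1/(2m)}\}.$$
Combining this with (7) gives the stated rate. For $n_u=\infty$, (7) alone suffices.

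**Lower bound in Theorem 2(c) when $n_l\ge d\log(e+n_u/d)$.** Take $M=\lfloor c_3/\varepsilon^2\rfloor$ with $c_3$ small. The marginal divergence is then at most $Ce^{-c/\varepsilon^2}$. Let $\varepsilon=c_4\sqrt{d/n_l}$, so that $\varepsilon^{-2}\ge c_4^{-2}\log(e+n_u/d)$. For small enough $c_4$, each of the two terms in Lemma 6 is at most $\frac12(d-1)\log2$. Hence $R_{\rm SSL}\gtrsim\sqrt{d/n_l}$.

### C.5 Identical marginals

It remains to prove Theorem 2(c) when $n_l\ge d^2$. We choose $h$ so that (10) converges with $M=\infty$.

Convolve the density proportional to $(1+|y|)^{-4}$ with an even Schwartz density whose Fourier transform has compact support. Rescale the result to have variance $\tau^2$, and call it $h_1$. Its Fourier transform is supported in some interval $[-b,b]$. Moreover $h_1(y)\asymp(1+|y|)^{-4}$, so
$$h_1(y+z)\le C(1+|z|)^4h_1(y).\tag{15}$$
Set $h(x)=\prod_ih_1(x_i)$.

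Let $\mathcal V$ be the space of continuous functions $u$ such that $u/h$ is bounded and the Fourier transform of $u$ is supported in $[-b,b]^d$. Give it either of the norms $\|u/h\|_\infty$ and $\|u/h\|_2$. Choose a Schwartz function $L$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-b,b]$. On $\mathcal V$, the derivative $\partial_i$ is convolution with $L'$ in the $i$th variable. By (15), its operator norm is at most a constant $\Lambda$ for both norms, independently of $d$.

Thus the directional derivative $\partial_\delta$ has norm at most $\alpha:=\Lambda\sum_i|\delta_i|$. If $\alpha\le1$, the Taylor expansion $\mathsf T_{\pm\delta}=\exp(\mp\partial_\delta)$ shows that $1-\mathsf T_{\pm\delta}$ is the product of $\partial_\delta$ and an operator of norm at most $2$. Also, $\partial_\delta h/h=\sum_i\delta_ih_1'(x_i)/h_1(x_i)$ is a sum of independent centered terms, so $\|\partial_\delta h/h\|_2\le\Lambda\|\delta\|$. It follows that
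$$\|H_j\|_\infty\le(2\alpha)^j,\qquad\|H_j\|_2\le2\Lambda\|\delta\|(2\alpha)^{j-1}.$$

Take $\|\delta\|\le\varepsilon=c_5\sqrt{d/n_l}$. Then $\alpha\le\Lambda\sqrt d\,\varepsilon\le\Lambda c_5$. For small $c_5$, the series (10) converges as $M\to\infty$ to a function $f$ with
$$\|f/f_0-1\|_\infty\le Cc_5,\qquad\|f/f_0-1\|_2\le C\varepsilon.$$
So $f$ is an even probability density, and the associated noise has covariance at most
$$(1+Cc_5)\big(s^2\operatorname{Var}(q)+\tau^2\big)I_d\preceq I_d.$$

The remainder in (11) tends to zero, so $\mathsf B_\delta f=\mathsf Bf_0$. Thus **all the laws $P^\theta$ have the same marginal.**

Finally, each slice $f(k,\cdot)$ lies in $\mathcal V$, where $\mathsf T_{\pm\delta}$ has norm at most $e$. Therefore
$$\|\mathsf T_{\pm\delta}f/f_0-1\|_2\le e\,\|f/f_0-1\|_2+\|(\mathsf T_{\pm\delta}-1)h/h\|_2\le C\varepsilon.$$
By (9), the labeled divergence is at most $C\varepsilon^2$. For small enough $c_5$, Lemma 6 gives $R_{\rm SSL}\gtrsim\sqrt{d/n_l}$ for every $n_u\le\infty$. This completes the proof of Theorem 2. $\blacksquare$
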